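# Community Detection with Merged Colors: Sharp Worst-Case Limits for Two Equal Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Hellinger limit on exact community detection survives when $m$ edge colors must be merged into $k$. There are two equal communities and $n$ vertices. Color $i$ appears with known probability $\alpha_i\log n/n$ inside a community and $\beta_i\log n/n$ across, and the average degree is at most $d\log n$. With all colors available, the known limit for $D=\sum_i(\sqrt{\alpha_i}-\sqrt{\beta_i})^2$ is $2$. We prove that if $d\to\infty$ and $d\log n=o(n)$, then the limit with $k$ colors, in the worst case over $m$ and the color distributions, is
$$(1+o(1))\,\frac{\log d}{k}\coth\frac{\log d}{2k}.$$
The converse holds even if every pair of vertices has its own merging rule, chosen adaptively from the merged colors seen so far. For constant parameters and $k\in\{1,2\}$, we find the worst-case limit for a fixed merging rule exactly, for every $d$. The proofs also give the sharp leading constant in the reverse data processing inequality for small Hellinger distance.

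## I. Introduction

The edges of a network often carry types or weights, and these are commonly coarsened before communities are sought. The simplest instance is thresholding, which keeps some edge types, discards the others, and leaves an ordinary graph.

For the stochastic block model (SBM) with two equal communities, the limit on exact recovery was found in [2], [3]. Ryu and Chung [1] and Jog and Loh [4] extended it to colored edges, where it reads
$$D:=\sum_{i=1}^m(\sqrt{\alpha_i}-\sqrt{\beta_i})^2>2 .$$
More communities and efficient algorithms are treated in [5], [6]. The maximum likelihood (ML) rule of [1] gives each color its own weight $\log(\alpha_i/\beta_i)$. We ask what can be achieved if only $k$ classes of edges are distinguished. It is observed in [4] that deleting colors, or merging them all, cannot increase $D$. Xu, Jog and Loh [7] show that a diverging number of bins loses nothing to first order, under regularity conditions on the weight distributions.

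The closest earlier results concern quantization for hypothesis testing. Likelihood-ratio quantizers are optimal there [8], and for a fixed smooth pair of distributions the loss decays as $k^{-2}$ [9]. Pensia, Jog and Loh [11] proved that a $K$-level quantizer can always retain a fraction of order $\min\{1,K/\log(1/\varepsilon)\}$ of a small squared Hellinger distance $\varepsilon$. They also proved that this order is optimal. Their work follows a similar result of Bhatt, Nazer, Ordentlich and Polyanskiy [10] for mutual information. Kazemi, Pensia and Jog [12] showed that choosing the quantizers sequentially does not change the order of the sample complexity. These worst-case bounds leave a constant factor undetermined, so they do not locate an exact recovery threshold. We take from [10], [11] the idea of spreading the information evenly over many scales of the likelihood ratio.

We consider a uniformly random partition of $n$ vertices into two communities $A,B$ of size $n/2$. Given the partition, the pairs of vertices are independent. A pair receives an edge of color $i\in\{1,\dots,m\}$ with probability $p_i=\alpha_i\log n/n$ if it lies inside a community, and $q_i=\beta_i\log n/n$ otherwise. With the remaining probability it has no edge, which we call color $0$. The parameters are positive and known, and they may depend on $n$.

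We call the list $(\alpha_i,\beta_i)_{i\le m}$ a *palette*, and $\frac12\sum_i(\alpha_i+\beta_i)$ its *degree*. For a degree bound $d>1$, put
$$\ell=\frac{\log d}{2k},\qquad T_k(d)=2\ell\coth\ell .$$

Section II expresses the best merging as a choice of $k$ weights. Section III contains three theorems. Theorems 1 and 2 show that $T_k(d)$ is asymptotically the worst-case limit when $d\to\infty$ and $d\log n=o(n)$. They have the following consequences in that regime.

* At average degree $n^\gamma$, with $0<\gamma<1$, passing to an ordinary graph raises the worst-case limit from $2$ to $(1+o(1))\gamma\log n$.
* For fixed $D>2$, the worst-case number of colors that must be kept is $(1+o(1))\log d/(2\ell_D)$, where $\ell_D\coth\ell_D=D/2$.

Theorem 3 treats constant parameters, as in [1], and gives a closed form for $k=1,2$. We do not determine the exact value for $k\ge3$ at fixed $d$.

## II. Merging of Colors on SBM

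Let $h(a,b)=(\sqrt a-\sqrt b)^2$. A *$k$-merging* is a map $f:\{0,\dots,m\}\to\{0,\dots,k\}$ with $f(0)=0$. Colors sent to $0$ are discarded. Applying $f$ to every pair gives another colored SBM. The largest Hellinger sum obtainable in this way is
$$D_k=\max_{S_1,\dots,S_k}\ \sum_{j=1}^k h\Big(\sum_{i\in S_j}\alpha_i,\sum_{i\in S_j}\beta_i\Big),$$
where the $S_j$ are disjoint, possibly empty, subsets of $\{1,\dots,m\}$. Multiplying a palette by a constant multiplies $D$, $D_k$ and the degree by that constant.

Our converse covers a larger class of procedures. An *adaptive $k$-color scheme* visits each pair once. At each step it uses the previous answers to choose the next pair and a $k$-merging $f$. The answer is $f$ of the color of that pair. At the end, the scheme outputs a partition. It may be randomized and has unlimited computing power. Every weighted bisection rule with at most $k$ distinct nonzero edge weights is such a scheme.

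We use two known results.

**Fact 1** ([1, Theorems 1 and 2], [4, Theorems 3.3 and 3.4]). *Let the palette be independent of $n$. If $D>2$, the failure probability of ML tends to zero. If $D<2$, it does not.*

**Fact 2** ([4, Corollary 3.1]). *Consider two communities of size $N$, with edge laws $P_N$ inside and $Q_N$ across. Let $I_N=-2\log\sum_a\sqrt{P_N(a)Q_N(a)}$. If $\liminf NI_N/\log N>1$, then ML succeeds with probability tending to one.*

We have $I_N\ge\sum_a h(P_N(a),Q_N(a))$. Hence, by Fact 2, ML on the best $k$-merging succeeds whenever $\liminf D_k>2$.

To study $D_k$, we write $h$ as a maximum of linear functions. For a *level* $t\in(-1,1)$, define
$$g_t(a,b)=\frac{2t}{1+t}\,a-\frac{2t}{1-t}\,b .$$
Let $W=(\sqrt a+\sqrt b)^2$ and $z=(\sqrt a-\sqrt b)/(\sqrt a+\sqrt b)$. Expanding the square gives
$$h(a,b)=Wz^2,\qquad h(a,b)-g_t(a,b)=\frac{\big((1-t)\sqrt a-(1+t)\sqrt b\big)^2}{1-t^2}=\frac{W(z-t)^2}{1-t^2}. \tag{1}$$
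The best level is $t=z$. It encodes the ML weight, since $\log(a/b)=4\operatorname{artanh}z$. We write $W_i,z_i$ for these quantities at $(\alpha_i,\beta_i)$, and $x_+=\max\{x,0\}$.

**Lemma 1.** *For every palette,*
$$D_k=\max_{t_1,\dots,t_k\in(-1,1)}\ \sum_{i=1}^m\max_{j\le k}\,g_{t_j}(\alpha_i,\beta_i)_+ .$$

*Proof.* Given classes $S_j$, let $t_j$ be the best level for the sums over $S_j$. By linearity, the Hellinger sum of the merging is $\sum_j\sum_{i\in S_j}g_{t_j}(\alpha_i,\beta_i)$. This is at most the right-hand side.

Conversely, given levels, assign each color to an index $j$ that maximizes $g_{t_j}$, and discard it if the maximum is not positive. Now apply $h\ge g_{t_j}$ to the sums over each class. ∎

Both directions of the main result rest on the following elementary integrals. For $\lambda>0$ and $b=\tanh\lambda$,
$$\int_{1-b}^{1+b}\frac{ds}{2s}=\lambda,\qquad \int_{1-b}^{1+b}(2s-s^2)\frac{ds}{2s}=\int_{1-b}^{1+b}s^2\,\frac{ds}{2s}=b. \tag{2}$$
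Finally, let $\Gamma(\lambda)=\lambda\coth\lambda-1$. The expansion $\Gamma(\lambda)=\sum_{j\ge1}2\lambda^2/(\lambda^2+j^2\pi^2)$ shows that
$$\Gamma(\lambda)\le\Gamma(c\lambda)\le c^2\,\Gamma(\lambda)\qquad(c\ge1). \tag{3}$$

## III. Limit on the Community Detection with $k$ Colors

In this section $\eta=(\log d)^{-1/2}$. The constants $C$ and $d_0$, and those in $O(\eta)$, are absolute. In particular, they do not depend on $k$ or $m$.

### A. Achievability Proof

**Theorem 1.** *Fix $\epsilon>0$. Let $k=k_n\ge1$, and let $d=d_n\to\infty$ with $d\log n=o(n)$. For every sequence of palettes with degree at most $d$ and $D\ge(1+\epsilon)T_k(d)$, there are $k$-mergings from which ML recovers the communities with probability tending to one.*

*Proof of Theorem 1.* The main step is an inequality that does not involve $n$.

**Lemma 2.** *Let $d\ge d_0$ and $k\ge1$. Every palette with degree at most $d$ and $D\ge2$ satisfies*
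$$\frac{D-D_k}{D_k}\le(1+C\eta)\,\Gamma(\ell).$$

*Proof.* We take the levels from a randomly shifted grid, as in dithered quantization. Choose $d_0$ so that $\eta\le1/30$, and put $z_*=\eta/\sqrt d$. Since $\sum_iW_i\le4d$ and $D\ge2$,
$$z_*^2\sum_iW_i\le2\eta^2D. \tag{4}$$

Consider four intervals, each with a map from its points $u$ to levels:

* two copies of $(0,\log(1/(\eta z_*)))$, with $t=e^{-u}$ on one and $t=-e^{-u}$ on the other;
* $(-2\pi/\eta,2\pi/\eta)$, with $t=\sin(\eta u/4)$;
* $(-6,6)$, with $t=z_*u/4$.

Define $\lambda$ so that their total length is $2k\lambda$. Then
$$2k\lambda=\log d+4\log(1/\eta)+4\pi/\eta+12=(1+O(\eta))\log d,$$
so $\lambda=(1+O(\eta))\ell$.

Lay the intervals end to end, and mark $k$ points at spacing $2\lambda$ with a uniform offset. This gives $k$ levels almost surely. In each interval, the marks are the points of a uniformly shifted lattice of spacing $2\lambda$ that fall in that interval.

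Let $b=\tanh\lambda$ and $\tau=b/\lambda$. The function
$$\frac{1-\tau}{\lambda^2}=\int_0^1\Big(\frac{\tanh\lambda v}{\lambda}\Big)^2dv$$
decreases in $\lambda$ and exceeds $1/8$ at $\lambda=2$. Thus
$$1-\tau\ge\lambda^2/8\qquad(\lambda\le2). \tag{5}$$

By (1), a color with $z\neq0$ contributes to the sum in Lemma 1 the fraction
$$G=\max_j\Big(1-\frac{(1-t_j/z)^2}{1-t_j^2}\Big)_+$$
of its own value of $h$. By symmetry we may assume $z\ge0$. There are three ranges.

*Range 1: $z_*\le z\le\eta$.* Extend the lattice of the first interval to the whole line. Almost surely it gives exactly one number $t=e^{-u}$ with $s:=t/z\in(1-b,1+b)$. The density of $s$ is $1/(2\lambda s)$. By (2),
$$\mathbb E(2s-s^2)=\mathbb E s^2=\tau .$$
We have $t<2\eta$, and $t$ is one of our levels whenever $s>\eta$.

If $\lambda\le2$, then $s>1-\tanh2>\eta$ always. Therefore
$$\mathbb E(1-G)\le\frac{\mathbb E(1-s)^2}{1-4\eta^2}=\frac{1-\tau}{1-4\eta^2}.$$
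If $\lambda>2$, we use
$$1-\frac{(1-s)^2}{1-t^2}=\frac{2s-s^2-t^2}{1-t^2}.$$
Together with $G\ge0$, this gives $G\ge2s-s^2-\eta^2s^2-2s\mathbf 1\{s\le\eta\}$. Hence
$$\mathbb EG\ge(1-\eta^2)\tau-\eta/\lambda\ge(1-3\eta)\tau .$$

*Range 2: $z>\eta$.* Write $z=\sin\omega_0$ with $\eta<\omega_0<\pi/2$. In the variable $\omega=\eta u/4$ of the third interval, the lattice point just below $\omega_0$ is $\omega=\omega_0-\eta\lambda U/2$, with $U$ uniform on $(0,1)$. If $\lambda U/2\le1$, then $\omega>0$ and $t=\sin\omega$ is a level. Concavity of the sine gives
$$0\le\frac{z-t}{\sqrt{1-t^2}}\le\omega_0-\omega .$$
So in all cases $1-G\le\min\{1,(\lambda U/2)^2\}$.

If $\lambda\le2$, then $\mathbb E(1-G)\le\lambda^2/12\le1-\tau$ by (5). If $\lambda>2$, then $\mathbb EG\ge4/(3\lambda)\ge\tau$.

*Range 3: $0\le z<z_*$.* If $\lambda\le2$, the last interval supplies a level with $|z-t|\le z_*\lambda/4$ and $t^2\le1/2$. By (1) and (5), the loss $h-g_t$ is at most $Wz_*^2(1-\tau)$. If $\lambda>2$, we ignore these colors. By (4), they contribute at most $2\eta^2D$ to $D$.

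We now sum over the colors. Lemma 1 and (4) give
$$D-D_k\le(1+O(\eta))(1-\tau)D\quad\text{if }\lambda\le2,\qquad D_k\ge(1-O(\eta))\tau D\quad\text{if }\lambda>2 .$$
In the first case $\tau>0.48$, and in the second $\tau<0.49$. In both cases it follows that
$$\frac{D-D_k}{D_k}\le(1+O(\eta))\frac{1-\tau}{\tau}=(1+O(\eta))\,\Gamma(\lambda).$$
By (3), we may replace $\lambda$ by $\ell$. ∎

Since $T_k(d)\ge2$, Lemma 2 applies to the palettes of the theorem. It gives
$$D_k\ge\frac{D}{(1+C\eta)\,\ell\coth\ell}\ge\frac{2(1+\epsilon)}{1+C\eta}.$$
As $\eta\to0$, Fact 2 completes the proof of Theorem 1. ∎

### B. Converse Proof

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Let $k=k_n\ge1$, and let $d=d_n\to\infty$ with $d\log n=o(n)$. For any prescribed values $0<D\le(1-\epsilon)T_k(d)$, there are, for all large $n$, palettes with degree at most $d$ and Hellinger sum $D$ on which every adaptive $k$-color scheme recovers the communities with probability tending to zero.*

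*Proof of Theorem 2.* We first construct a palette that matches Lemma 2. We then show that adaptivity does not help on it.

**Lemma 3.** *Let $d\ge d_0$ and $k\ge1$. There is a palette of degree at most $d$ such that*
$$D_k=2,\qquad D-2\ge2(1-C\eta)\,\Gamma(\ell).$$
*It also satisfies $\sum_i\alpha_i=\sum_i\beta_i$ and $|\log(\alpha_i/\beta_i)|\le2\operatorname{artanh}\eta$ for all $i$.*

*Proof.* Put $L=\frac12\log(\eta^2d/2)$. Let $\Omega$ consist of two copies of $[0,L/2]$, with Lebesgue measure $|\cdot|$. Define $\theta(u)=\eta e^{-2u}$ on one copy and $\theta(u)=-\eta e^{-2u}$ on the other. For $S\subset\Omega$, let
$$\alpha(S)=\int_S\frac{1+\theta}{\theta^2}\,du,\qquad\beta(S)=\int_S\frac{1-\theta}{\theta^2}\,du .$$
For an even $m$ to be chosen below, cut $\Omega$ into $m$ intervals of length $L/m$. These intervals are the colors. The two totals are equal by symmetry, and the ratio bound follows from $|\theta|\le\eta$. The degree is $(e^{2L}-1)/(2\eta^2)\le d/4$.

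We compare $h$ with
$$\chi(a,b)=\frac{(a-b)^2}{2(a+b)} .$$
With $y=(a-b)/(a+b)$, we have
$$h-\chi=(a+b)\big(1-\sqrt{1-y^2}-y^2/2\big).$$
The last factor is nonnegative and convex in $y$. Therefore $h-\chi$ is nonnegative and subadditive in $(a,b)$. Also,
$$\frac h\chi=\frac2{1+\sqrt{1-y^2}}\le1+\eta^2\qquad\text{for }0<|y|\le\eta .$$

Write $\chi(S)$ for $\chi(\alpha(S),\beta(S))$. Then $\chi(S)=(\int_S\theta^{-1})^2/\int_S\theta^{-2}$. For an interval in one copy, direct integration gives $\chi(S)=\tanh|S|$. We claim that for every set $S$ of positive measure,
$$\chi(S)\le\tanh|S|. \tag{6}$$

To see this, let $c=\int_S\theta^{-1}/\int_S\theta^{-2}$, which we may assume is nonzero. With $s=c/\theta$, we have $\chi(S)=\int_S(2s-s^2)\,du$. For $b=\tanh|S|$,
$$2s-s^2\le1-b^2+\big(b^2-(1-s)^2\big)_+ .$$
The last term vanishes on the copy where $s<0$. On the other copy, $du=ds/(2s)$. By (2), its integral over $\Omega$ is at most $b-(1-b^2)|S|$. This proves (6).

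Now take any $k$-merging, with classes $S_j$. By (6) and concavity of $\tanh$, we have $\sum_j\chi(S_j)\le k\tanh(L/k)$. The sum of $\chi$ over the original colors is $m\tanh(L/m)$. The two comparisons between $h$ and $\chi$ therefore give
$$D_k\le(1+\eta^2)\,k\tanh\frac Lk,\qquad D-D_k\ge m\tanh\frac Lm-k\tanh\frac Lk .$$
Choose $m$ so large that the last expression is at least $(1-\eta)(L-k\tanh(L/k))$. Since $L/k=(1-O(\eta))\ell$, (3) gives
$$\frac{D-D_k}{D_k}\ge\frac{1-\eta}{1+\eta^2}\,\Gamma(L/k)\ge(1-C\eta)\,\Gamma(\ell).$$

Keeping one whole copy as a single class shows that $D_k\ge\tanh(L/2)\ge1/2$. We may therefore multiply the palette by $2/D_k\le4$. This makes $D_k=2$ and leaves the degree at most $d$. ∎

The converse proofs in [1], [2] use independence among the edges of a small set of vertices. An adaptive scheme destroys this independence. We use instead one martingale for each vertex, arranged so that each answer moves at most two of them.

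**Lemma 4.** *Consider palettes of degree at most $d$, with $d\log n=o(n)$ and $\sum_i\alpha_i=\sum_i\beta_i$. Suppose that $|\log(\alpha_i/\beta_i)|\le2\xi$ for all $i$, where $\xi=\xi_n\le1$. If*
$$\limsup\,(1+4\xi)D_k<2,$$
*then the success probability of every adaptive $k$-color scheme tends to zero.*

*Proof.* By conditioning on its randomness, we may assume that the scheme is deterministic. Let $P_f,Q_f$ be the laws of the answer to $f$ inside and across the communities. We omit answers of probability zero. Since $p_0=q_0$, every answer $a$ satisfies $|\log(P_f(a)/Q_f(a))|\le2\xi$.

Each law gives mass at most $\gamma=d\log n/n$ to nonzero answers. By the Cauchy–Schwarz inequality,
$$(P_f(0)-Q_f(0))^2\le4\gamma\sum_{a\ge1}h(P_f(a),Q_f(a)).$$
For $\gamma\le1/2$, it follows that
$$\sum_{a\ge0}h(P_f(a),Q_f(a))\le(1+4\gamma)\sum_{a\ge1}h(P_f(a),Q_f(a)). \tag{7}$$
The right-hand side is at most $\delta:=(1+4\gamma)D_k\log n/n$.

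Let $\mathcal C$ be the finite set of all pairs $(P_f,Q_f)$ and $(Q_f,P_f)$. For $x>0$, define
$$V_0(x)=\min\{1,x\},\qquad V_{j+1}(x)=\min_{(P,Q)\in\mathcal C}\sum_aP(a)\,V_j\Big(x\frac{Q(a)}{P(a)}\Big).$$
These functions take values in $(0,1]$. Appendix A proves that
$$\rho:=V_{n-1}(1)\ge n^{-(1+4\xi)D_k/2-o(1)}. \tag{8}$$
In particular, $n\rho\to\infty$.

Fix the true partition $A,B$. For a visited pair $e$, let $r_e$ be the probability of its answer under the opposite status of $e$ (inside or across), divided by its probability under the true status. After $t$ steps, let $R_v(t)$ be the product of $r_e$ over the visited pairs containing $v$. Let $j_v(t)$ be the number of unvisited pairs containing $v$, and put
$$Y_v(t)=V_{j_v(t)}(R_v(t)).$$

The past answers $\mathcal F_{t-1}$ determine the next pair and its merging. The color of that pair is independent of the past. By the recursion for $V_j$, the process $Y_v$ is a submartingale. It changes only when a pair containing $v$ is visited. Define
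$$M_v(0)=\rho,\qquad M_v(t)=M_v(t-1)\,\frac{Y_v(t)}{\mathbb E[Y_v(t)\mid\mathcal F_{t-1}]}.$$
Then $M_v$ is a martingale, and $0<M_v\le Y_v\le1$ by induction. It too changes only at pairs containing $v$.

Write $M_v,R_v$ for the final values. We have $M_v\le R_v$ and $\operatorname{Var}M_v\le\rho$. At each step at most two increments $\Delta M_v(t)$ are nonzero. Hence
$$\operatorname{Var}\sum_{v\in A}M_v=\sum_t\mathbb E\Big(\sum_{v\in A}\Delta M_v(t)\Big)^2\le2\sum_{v\in A}\operatorname{Var}M_v\le n\rho .$$
The mean of this sum is $n\rho/2$, and the same statements hold for $B$. By Chebyshev's inequality, with probability at least $1-32/(n\rho)$,
$$\sum_{u\in A}R_u\ge\frac{n\rho}4\quad\text{and}\quad\sum_{v\in B}R_v\ge\frac{n\rho}4. \tag{9}$$

The likelihood of the answers is a product over pairs. Exchanging $u\in A$ with $v\in B$ multiplies it by
$$R_uR_v/r_{uv}^2\ge e^{-4}R_uR_v .$$
For $n>4$, these exchanges give distinct partitions. So on the event (9), the true partition has posterior probability at most $\kappa=16e^4/(n\rho)^2$.

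Given the answers, the output is correct with probability equal to its posterior probability. Thus the probability that it is correct and has posterior probability at most $\kappa$ is at most $\kappa$. The success probability is therefore at most $32/(n\rho)+\kappa$, which tends to zero. ∎

The palette of Lemma 3 has Hellinger sum at least $(1-C\eta)T_k(d)$. Scale it to the prescribed value $D$. The scaling factor is at most $(1-\epsilon)/(1-C\eta)$, which is less than $1$ for large $n$. The degree remains at most $d$, and $\limsup D_k\le2(1-\epsilon)$. Since $\xi=\operatorname{artanh}\eta\to0$, Lemma 4 completes the proof of Theorem 2. ∎

### C. Constant Parameters

We now let the palette and the merging be independent of $n$. Define
$$\Theta_k(d)=\sup\{D:\ \text{the palette has degree at most }d\text{ and }D_k\le2\}.$$
By Fact 1, this is the worst-case limit for $k$-mergings. If $D>\Theta_k(d)$, every palette of degree at most $d$ has a $k$-merging that permits exact recovery. If $0<D<\Theta_k(d)$, scaling gives a palette with this $D$, degree at most $d$, and $D_k<2$. No $k$-merging of it permits exact recovery.

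**Theorem 3.**

*(a) As $d\to\infty$, uniformly over all $k\ge1$,*
$$\Theta_k(d)-2=\big(1+O((\log d)^{-1/2})\big)\big(T_k(d)-2\big).$$

*(b) Let $k\in\{1,2\}$. If $0<d\le2/k$, then $\Theta_k(d)=2d$. If $d>2/k$, then*
$$\Theta_k(d)=\frac{3+w+e^{-w}}{k},\qquad w=\operatorname{arcosh}(2kd-3).$$

Part (a) controls the excess over $2$ even when that excess is small. For $d\to\infty$ and $k/\log d\to\infty$, it gives $\Theta_k(d)-2\sim(\log d)^2/(6k^2)$. Part (b) gives, for example, $\Theta_1(10)\approx6.55$ and $\Theta_2(10)\approx3.66$.

*Proof of Theorem 3.* Part (a) follows from Lemmas 2 and 3, since $T_k(d)-2=2\Gamma(\ell)$.

For part (b), note that $D\le2d$ and $D_k\le kD_1$ always hold. Suppose $d\le2/k$. For small $\epsilon>0$, the two colors $(d-\epsilon,\epsilon)$ and $(\epsilon,d-\epsilon)$ have $D_1\le d$, and hence $D_k\le2$. Their Hellinger sum tends to $2d$ as $\epsilon\to0$.

Now suppose $d>2/k$. Put $\varphi=w/2$, so that $kd=1+\cosh^2\varphi$.

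*Upper bound.* Take a palette with degree at most $d$ and $D_k\le2$. Let $F_+$ and $F_-$ be the suprema of $\sum_ig_t(\alpha_i,\beta_i)_+$ over $t>0$ and $t<0$, respectively. Only colors with $\alpha_i>\beta_i$ contribute to $F_+$, and only colors with $\alpha_i<\beta_i$ contribute to $F_-$. By Lemma 1,
$$F_++F_-\le\min\{D_2,2D_1\}\le4/k .$$

Write a color with $\alpha\ge\beta$ as $(\mu e^x,\mu e^{-x})$. Then
$$g_{\tanh s}(\alpha,\beta)=4\mu\sinh s\,\sinh(x-s).$$
Define $s_0>0$ by $\cosh s_0=\coth\varphi$. Let $\nu$ be the measure with an atom of mass $1/(2\cosh s_0)$ at $s_0$ and density $1/(2\sinh s)$ on $(s_0,\infty)$. Since $\int_{s_0}^\infty ds/\sinh s=\log\coth(s_0/2)=\varphi$, its total mass is $(\varphi+\tanh\varphi)/2$.

For $x\ge s_0$,
$$\begin{aligned}\int g_{\tanh s}(\alpha,\beta)_+\,\nu(ds)&=2\mu\big[\tanh s_0\sinh(x-s_0)+\cosh(x-s_0)-1\big]\\&=2\mu\Big[\frac{\cosh x}{\cosh s_0}-1\Big]\\&=h(\alpha,\beta)-(1-\tanh\varphi)(\alpha+\beta).\end{aligned}$$
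For $0\le x<s_0$, the integral is zero and the last expression is negative. So the integral is at least the last expression for all $x\ge0$.

Sum this inequality over the colors with $\alpha_i\ge\beta_i$, and its mirror image over the others. We obtain
$$D\le2d(1-\tanh\varphi)+\frac2k(\varphi+\tanh\varphi)=\frac{3+2\varphi+e^{-2\varphi}}k .$$

*Matching example.* Choose $1<s_1<\dots<s_r=\cosh\varphi$. Define $r$ colors through their partial sums,
$$\sum_{i\le j}\alpha_i=\frac{(s_j+1)^2}{2k},\qquad\sum_{i\le j}\beta_i=\frac{(s_j-1)^2}{2k}.$$
Add the $r$ mirror colors $(\beta_i,\alpha_i)$. The degree is $(1+\cosh^2\varphi)/k=d$.

The first ratio is $\alpha_1/\beta_1=((s_1+1)/(s_1-1))^2$. For $2\le j\le r$, the ratio is $(s_j+s_{j-1}+2)/(s_j+s_{j-1}-2)$. These ratios decrease in $j$ and exceed $1$.

For $t>0$, we have $g_t(\alpha,\beta)>0$ exactly when $\alpha/\beta>(1+t)/(1-t)$. The colors with $g_t>0$ thus form an initial segment of $\{1,\dots,r\}$. Every nonempty initial segment merges into a color with $h=2/k$. The case $t<0$ is symmetric. By Lemma 1, $D_1\le2/k$, and so $D_k\le2$.

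As $s_1\to1$ and the mesh tends to zero,
$$D\to\frac2k\Big[2+\int_1^{\cosh\varphi}\big(\sqrt{s+1}-\sqrt{s-1}\big)^2ds\Big]=\frac{3+2\varphi+e^{-2\varphi}}k .$$
This matches the upper bound. ∎

## IV. Appendix

### A. The One-Vertex Bound in Lemma 4

We prove (8) by the change of measure behind Cramér's theorem, applied one step at a time.

Start from $x=1$ and run $n-1$ steps. At each step, choose a pair $(P,Q)\in\mathcal C$ that attains the minimum in the recursion for $V_j$. Draw $a$ from $P$, and multiply $x$ by $Q(a)/P(a)$. Write the final value as $e^{2X}$. Then $\rho=\mathbb E\min\{1,e^{2X}\}$.

Let $\tilde{\mathbb E}$ refer to the same strategy, with each answer drawn instead from $\sqrt{PQ}/Z$. Here $Z=\sum_a\sqrt{P(a)Q(a)}$, and $Z\ge1-\delta/2$ by (7). The original probability of a path is its new probability times $e^{-X}\prod_tZ_t$. By Jensen's inequality,
$$\rho=\tilde{\mathbb E}\Big[e^{-|X|}\prod_tZ_t\Big]\ge(1-\delta/2)^n\exp\big(-\tilde{\mathbb E}|X|\big).$$

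An increment of $X$ is $y(a)=\frac12\log(Q(a)/P(a))$, with $|y|\le\xi\le1$. We have
$$\sum_a\sqrt{PQ}\,y^2\le\sum_a\sqrt{PQ}\,(2\cosh y-2)\le\delta,\qquad\sum_a\sqrt{PQ}\,\sinh y=\frac12\sum_a(Q-P)=0 .$$
Moreover, $|y-\sinh y|\le\xi y^2$, and $Z\ge1/2$ for large $n$. Under the new measure, each increment therefore has conditional mean at most $2\xi\delta$ in absolute value. Its conditional second moment is at most $2\delta$.

Splitting $X$ into its predictable part and a martingale gives
$$\tilde{\mathbb E}|X|\le2\xi n\delta+\sqrt{2n\delta}.$$
Since $n\delta=(1+o(1))D_k\log n$ and $D_k$ is bounded, (8) follows. ∎

### B. The Sharp Reverse Data Processing Inequality

Lemmas 2 and 3 also determine the leading constant in the alphabet-free form of the Hellinger inequality of [11]. For positive distributions $P,Q$ on a finite set, let $H^2(P,Q)=\sum_ah(P(a),Q(a))$. Write $P_f,Q_f$ for their images under a map $f$.

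**Corollary.** *As $\varepsilon\to0$, uniformly over $K\ge2$,*
$$\sup_{H^2(P,Q)=\varepsilon}\ \min_f\ \frac{H^2(P,Q)}{H^2(P_f,Q_f)}=(1+o(1))\,\lambda\coth\lambda,\qquad\lambda=\frac{\log(1/\varepsilon)}{2(K-1)} .$$
*The supremum ranges over all finite alphabets, and $f$ over maps with at most $K$ values.*

*Proof.* Put $k=K-1$. For the upper bound, apply Lemma 2 to the palette $(2P/\varepsilon,2Q/\varepsilon)$. It has $D=2$ and degree $2/\varepsilon$. The discarded symbols form one more output, whose contribution is nonnegative.

For the lower bound, take the palette of Lemma 3 with $d=1/(\varepsilon\log(1/\varepsilon))$, and let $D\ge2$ be its Hellinger sum. Multiply it by $\varepsilon/D$. Its two totals are then equal and at most $d\varepsilon/2=o(1)$. Place the remaining mass on a new symbol $0$. The resulting distributions satisfy $H^2(P,Q)=\varepsilon$.

After renaming outputs, every $f$ has $f(0)=0$. The estimate (7) then gives $H^2(P_f,Q_f)\le(1+o(1))\,2\varepsilon/D$. So the ratio is at least $(1-o(1))D/2$.

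In both directions $\log d\sim\log(1/\varepsilon)$, and (3) completes the proof. ∎

## References

[1] N. Ryu and S.-Y. Chung, "Community detection with colored edges," arXiv:1702.06153, 2017.

[2] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] E. Mossel, J. Neeman, and A. Sly, "Consistency thresholds for the planted bisection model," *Electron. J. Probab.*, vol. 21, 2016.

[4] V. Jog and P.-L. Loh, "Information-theoretic bounds for exact recovery in weighted stochastic block models using the Renyi divergence," arXiv:1509.06418, 2015.

[5] S.-Y. Yun and A. Proutiere, "Optimal cluster recovery in the labeled stochastic block model," in *Proc. NeurIPS*, 2016.

[6] J. Gaudio and H. Liu, "Spectral recovery in the labeled SBM," arXiv:2408.13075, 2024.

[7] M. Xu, V. Jog, and P.-L. Loh, "Optimal rates for community estimation in the weighted stochastic block model," *Ann. Statist.*, vol. 48, 2020.

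[8] J. N. Tsitsiklis, "Extremal properties of likelihood-ratio quantizers," *IEEE Trans. Commun.*, vol. 41, 1993.

[9] H. V. Poor, "Fine quantization in signal detection and estimation," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[10] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[11] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[12] H. Kazemi, A. Pensia, and V. Jog, "The sample complexity of distributed simple binary hypothesis testing under information constraints," in *Proc. COLT*, 2025.
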